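# NON-ASYMPTOTIC ANALYSIS OF THE SIGN OF THE ERROR IN APPROXIMATIONS FOR LAWLEY–HOTELLING AND BARTLETT–NANDA–PILLAI STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the usual approximate p-values of the two trace statistics in Gaussian MANOVA are too large or too small. Let $p$ be the dimension, and let $q$ and $n\ge p$ be the hypothesis and error degrees of freedom. For the Bartlett–Nanda–Pillai statistic, Pillai's F approximation gives a test of size at most $\alpha$ for all $p,q,n$ if and only if $\alpha\le 4e^{-3}=0.199\ldots$. For the chi-square approximation the exact limit is $0.083\ldots$. For the Lawley–Hotelling statistic, Pillai's F approximation errs in the opposite direction: the size exceeds $\alpha$ whenever $p,q\ge2$, $n\ge p+35$ and $\alpha\le0.05$. Replacing $\min(p,q)$ by an effective rank makes both F approximations valid at every level, the second one for $n\ge p+2$. The new p-values are asymptotically exact as $n+q\to\infty$ and $n-p\to\infty$ respectively, however $p$ and $q$ vary.

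*2010 Mathematics Subject Classification.* Primary 62E17; Secondary 62H10, 60E15.

*Key words and phrases.* MANOVA, conservative test, tail inequalities, Lawley–Hotelling statistic, Bartlett–Nanda–Pillai statistic, high dimensional data.

## 1. Introduction

Tests in multivariate analysis of variance (MANOVA) are usually carried out with an approximate null distribution. When the dimension is comparable with the sample size, one needs guarantees that involve no passage to a limit. With p-values in view, Lipatiev and Ulyanov [1] obtained computable bounds for the absolute error of normal approximations to the Lawley–Hotelling and Bartlett–Nanda–Pillai statistics.

Such bounds leave open the *sign* of the error. Yet if an approximate p-value is never below the true one, the test keeps its level however large the error is. In this paper we determine the sign in the upper tail for the chi-square approximations and for Pillai's F approximations. The latter are the ones reported, for example, by the R function `summary.manova`. We also modify the F approximations so that they become valid at all levels.

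Section 2 states the main results, Theorems 1–3, and two deterministic inequalities behind them, Theorems 4 and 5. Lemmas are collected in Section 3, and the theorems are proved in Section 4.

## 2. Main results

In the Gaussian linear model under the null hypothesis, the hypothesis and error matrices $S_h\sim W_p(q,\Sigma)$ and $S_e\sim W_p(n,\Sigma)$ are independent. We always assume $n\ge p$ and $0<\alpha<1$. Put

$$s=\min(p,q),\quad \ell=\max(p,q),\quad N=n+q,\quad f=pq,$$
$$a=f/2,\quad c=N/2,\quad d=(n-p-1)/2.$$

Let $\lambda_1,\dots,\lambda_s$ be the non-zero eigenvalues of $S_hS_e^{-1}$, and let $x_i=\lambda_i/(1+\lambda_i)$. The density of $x=(x_1,\dots,x_s)$ on $(0,1)^s$ is proportional to (see [3, Section 10.4])

$$\prod_i x_i^{(\ell-s-1)/2}(1-x_i)^{d}\prod_{i<j}|x_i-x_j|. \tag{1}$$

With $U=\sum\lambda_i$ and $V=\sum x_i$, the Lawley–Hotelling and Bartlett–Nanda–Pillai statistics are $T_0^2=nU$ and $V_{BNP}=NV$.

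Let $G_f$ be the distribution function of $\chi^2_f$, and let $\bar G_f=1-G_f$. Let $Q(a,b;y)$ be the probability that a Beta$(a,b)$ variable exceeds $y$. We set $Q=0$ if $y\ge1$, and $Q=1$ if $y<1$ and $b\le0$. For real $r>0$ define

$$P_V(v;r)=Q\Big(a,\,cr-a;\,\frac vr\Big),\qquad P_U(u;r)=Q\Big(a,\,dr+1;\,\frac{u}{r+u}\Big).$$

Pillai's F approximations [4], [5] replace $\mathbf P(V\ge v)$ by $P_V(v;s)$ and $\mathbf P(U\ge u)$ by $P_U(u;s)$. They are exact when $s=1$.

For fixed $p,q$ and $n\to\infty$, the classical expansions ([2, Section 8.6], [3, Section 10.6]) give, after rescaling and locally uniformly in $y>0$,

$$\begin{aligned}
\mathbf P(NV\ge y)&=\bar G_f(y)+\frac{f(p+q+1)}{4n}D_f(y)+O(n^{-2}),\\
\mathbf P(2dU\ge y)&=\bar G_f(y)-\frac{f(p+q+1)}{4n}D_f(y)+O(n^{-2}).
\end{aligned}\tag{2}$$

Here
$$D_f(y)=(G_f-2G_{f+2}+G_{f+4})(y)=2G_{f+2}'(y)\Big(1-\frac y{f+2}\Big).$$
The coefficient for $V_{BNP}$ is printed differently in [1]; the form (2) agrees with the exact beta law at $q=1$.

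Computable remainder bounds for such expansions were found in [6] and [7]. For fixed $q$ and $p/n$ tending to a limit in $(0,1)$, Edgeworth expansions were derived in [8], and [1] gives bounds of order $\ln m/\sqrt m$, where $m=n-p+q$. These bounds concern the absolute error, so they do not settle its sign throughout the tail. The inaccuracy of Pillai's approximations in small samples has been observed numerically and led to other F approximations [9], [10], which we do not consider. For exact computation see [11]. We know of no earlier proof that any of the approximations below is conservative or liberal for general $p,q,n$.

**Theorem 1.** (i) *If $Nv\ge f+2$, then*
$$\mathbf P(V\ge v)\le P_V(v;s)\le\bar G_f(Nv). \tag{3}$$
*The first inequality is strict if $s\ge2$ and $v<s$. For fixed $p,q\ge2$, the number $f+2$ cannot be replaced in either inequality by a smaller number independent of $n$.*

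(ii) *The test that rejects when $P_V(V;s)\le\alpha$ has size at most $\alpha$ for all $p,q,n$ if and only if $\alpha\le4e^{-3}$.*

(iii) *The test that rejects when $\bar G_f(V_{BNP})\le\alpha$ has size at most $\alpha$ for all $p,q,n$ if and only if $\alpha\le\bar G_1(3)=0.083\ldots$.*

**Theorem 2.** (i) *If $n\ge p+6$ and $(n-p-5)u\ge f+2$, then*
$$\mathbf P(U\ge u)\ge P_U(u;s)\ge\bar G_f\big((n-p-1)u\big). \tag{4}$$
*The first inequality is strict if $s\ge2$. For fixed $p,q\ge2$, the number $f+2$ is best possible in the sense of Theorem 1.*

(ii) *If $s\ge2$, $n\ge p+35$ and $\alpha\le0.05$, then the test that rejects when $P_U(U;s)\le\alpha$ has size greater than $\alpha$.*

The number 35 has not been optimized. Since $\bar G_f((n-p-1)u)\ge\bar G_f(nu)$, the chi-square approximation for $T_0^2$ is also liberal in the range (i).

Now replace $s$ by an effective rank of the observed spectrum:

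$$\hat P_V=P_V\Big(V;\frac{V^2}{\sum x_i^2}\Big),\qquad \hat P_U=P_U\Big(U;\frac{U^2}{\sum\lambda_i^2}\Big).$$

The ratios have the form of Box's effective degrees of freedom [12].

**Theorem 3.** (i) *For all $p,q,n$ and $\alpha$ one has $\mathbf P(\hat P_V\le\alpha)\le\alpha$. If $n\ge p+2$, then also $\mathbf P(\hat P_U\le\alpha)\le\alpha$.*

(ii) *Along any sequence of triples $(p,q,n)$, the law of $\hat P_V$ tends to the uniform law on $(0,1)$ if $N\to\infty$. The same holds for $\hat P_U$ if $n-p\to\infty$.*

(iii) *If $P_V(V;s)\le4e^{-3}$, then $\hat P_V\le P_V(V;s)$.*

Thus, at every conventional level, the test based on $\hat P_V$ is valid and rejects whenever the usual Pillai test does.

The proofs use exact conditional p-values, in the spirit of Fisher's treatment of scale families [13]. Let $a>0$, let $k$ be real, and let $z$ be a vector with $z_i<1$, $kz_i\ge0$ and $k\sum z_i>0$. Put

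$$\rho(t)=(1+t)^{a-1}\prod_i(1+tz_i)^{-k}$$

for those $t>-1$ at which all $1+tz_i>0$, and put $\rho(t)=0$ otherwise. Define

$$M_+=\int_0^\infty\rho,\qquad M_-=\int_{-1}^0\rho,\qquad \Pi_a(k;z)=\frac{M_+}{M_++M_-},$$

with $\Pi_a=1$ if $M_+=\infty$. For a one-dimensional $z$, a change of variables gives

$$\Pi_a(k;y)=Q(a,k-a;y),\qquad \Pi_a(-k;-\mu)=Q\Big(a,k+1;\frac\mu{1+\mu}\Big), \tag{5}$$

where $k,\mu>0$ and $0<y<1$. Lemma 1 below shows that $\Pi_a(c;x)$ and $\Pi_a(-d;-\lambda)$ are exact p-values. By (5), Pillai's approximations are their values when all the roots coincide.

**Theorem 4.** *Let $r=(\sum z_i)^2/\sum z_i^2$ and $\bar z=\sum z_i^2/\sum z_i$. Then*
$$\Pi_a(k;z)\le\Pi_a(kr;\bar z).$$
*The inequality is strict if $M_+<\infty$ and the non-zero $z_i$ are not all equal.*

**Theorem 5.** *Let $d>2$. Let $\lambda$ be a non-negative vector of any length with sum $U$, such that $\lambda_1\ne\lambda_2$ and*
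$$dU\ge a+1+2(\lambda_1+\lambda_2). \tag{6}$$
*Then $\Pi_a(-d;-\lambda)$ strictly decreases as $\lambda_1$ and $\lambda_2$ move towards each other with their sum fixed.*

Theorem 5 is a Schur-convexity statement. It is analogous to results of Bock, Diaconis, Huffer and Perlman [14] for weighted sums of gamma variables.

## 3. Lemmas

Since $\rho(0)=1$, the following comparison principle holds: *if $\rho/\tilde\rho$ is non-increasing, then the corresponding values satisfy $\Pi\le\tilde\Pi$.* Indeed, $\rho\ge\tilde\rho$ for $t<0$ and $\rho\le\tilde\rho$ for $t>0$. This device is standard; see [15] for its use with beta laws. We also record the identity

$$(1+t)\frac{d}{dt}\ln\big[(1+t)\rho(t)\big]=a-k\sum_i z_i-k\sum_i z_i(1-z_i)\frac{t}{1+tz_i}. \tag{7}$$

**Lemma 1.** *The variable $\Pi_a(c;x)$ is uniform on $(0,1)$. For $0<v<s$ one has*
$$\mathbf P(V\ge v)=\mathbf E\,\Pi_a(c;x^*),$$
*where $x^*\in(0,1)^s$ is a random vector with distinct coordinates and sum $v$. If $d>0$, then $\Pi_a(-d;-\lambda)$ is uniform as well, and for $u>0$*
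$$\mathbf P(U\ge u)=\mathbf E\,\Pi_a(-d;-\lambda^*),$$
*where $\lambda^*$ has distinct positive coordinates and sum $u$.*

*Proof.* By (1), the density of $\lambda$ is proportional to
$$\prod_i\lambda_i^{(\ell-s-1)/2}(1+\lambda_i)^{-c}\prod_{i<j}|\lambda_i-\lambda_j|.$$
Write $\lambda=R\theta$ with $\sum\theta_i=1$. Given $\theta$, the density of $R$ is proportional to $R^{a-1}\prod(1+R\theta_i)^{-c}$. Substitute $R=(1+t)R_0$ and use
$$1+(1+t)\lambda_i=(1+\lambda_i)(1+tx_i).$$
This shows that $\mathbf P(R\ge R_0\mid\theta)$ is the value of $\Pi_a(c;x)$ at the point $\lambda=R_0\theta$, which gives uniformity. Along the ray, $V$ increases strictly from $0$ to $s$. Take for $x^*$ the point of the ray where $V=v$.

For $U$, write instead $x=R\theta$. The conditional density of $R$ is then proportional to $R^{a-1}\prod(1-R\theta_i)^d$ on $R<1/\max\theta_i$. Use
$$1-(1+t)x_i=(1-x_i)(1-t\lambda_i),$$
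and note that $U$ increases strictly from $0$ to $\infty$ along the ray. $\square$

In Lemmas 2–4, $a$ and $b$ are positive reals, $K=a+b$, and $g$ is the Beta$(a,b)$ density. For $0<y<1$ define $h=h(a,b,y)$ by
$$\partial_bQ(a,b;y)=-h\,y(1-y)g(y).$$

**Lemma 2.** *One has*
$$\frac{2(K+1)}{K\{b+1+K(1-y)\}}\le h\le\frac1{\sqrt{(b-\frac12)(K-\frac12)(1-y)}},$$
*where the upper bound requires $b>1/2$.*

*Proof.* Let $B$ have density $g$, and let $Z=-\ln(1-B)$. For a function $\varphi$ with a primitive $\Phi$, put
$$L\varphi=\frac{\operatorname{Cov}(\Phi(Z),\mathbf 1_{B\ge y})}{y(1-y)g(y)}.$$
Two non-decreasing functions of $B$ have non-negative covariance, so $L$ is a positive linear functional. Also $L1=h$.

For $\nu>-b$,
$$\frac d{dy}\big[y(1-y)^{1+\nu}g(y)\big]=-\psi_\nu(y)g(y),\qquad\psi_\nu(y)=(1-y)^\nu\{(K+\nu)y-a\}.$$
Hence $\mathbf E\psi_\nu(B)=0$ and $\operatorname{Cov}(\psi_\nu(B),\mathbf 1_{B\ge y})=y(1-y)^{1+\nu}g(y)$. Differentiating $\psi_\nu(B)$ with respect to $Z$ and writing $\xi=e^{-Z}$, we get
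$$L\big[(\nu+1)(K+\nu)\xi^{\nu+1}-\nu(b+\nu)\xi^\nu\big]=(1-y)^\nu.$$

For $\nu=-1/2$, the bracket is at least $\sqrt{(b-1/2)(K-1/2)}$ by the arithmetic–geometric mean inequality. This gives the upper bound.

The values $\nu=0$ and $\nu=1$ give
$$L\xi=1/K,\qquad 2(K+1)L\xi^2=1-y+(b+1)/K.$$
The lower bound is now the Cauchy–Schwarz inequality $L1\ge(L\xi)^2/L\xi^2$. $\square$

**Lemma 3.** (a) *Let $K_0\ge a+1/2$ and $w\ge a+1-(2a+1)/(4K_0)$. Then $Q(a,K-a;w/K)$ is non-decreasing in $K\in(w,K_0]$.*

(b) *For fixed $b$, the function $Q\big(a,b;\frac{a+\gamma}{a+\gamma+D}\big)$ is non-decreasing in $a$ in each of two cases:*

- *$\gamma=1$, $D>0$ and $D\ge b-1$;*
- *$\gamma=3/2$, $D=b-4$ and $b\ge14$.*

(c) *The function $\bar G_f(f+2)$ is non-decreasing in $f$.*

*Proof.* (a) Here $w\ge a+1/2$, so $b=K-a>1/2$. With $y=w/K$, the derivative in $K$ equals
$$y\,g(y)\{1/K-(1-y)h\}.$$
By Lemma 2 it is non-negative if $K^2(1-y)\le(b-\frac12)(K-\frac12)$. This condition is equivalent to $w\ge a+1-(2a+1)/(4K)$, which holds because $K\le K_0$.

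(b) Put $y=(a+\gamma)/(a+\gamma+D)$. Since $Q(a,b;y)=1-Q(b,a;1-y)$, the total derivative in $a$ is
$$y(1-y)g(y)\Big\{h(b,a,1-y)-\frac1{a+\gamma}\Big\}.$$
By Lemma 2 it suffices to show that
$$2(K+1)(a+\gamma)-K(a+1+Ky)\ge0.$$
In the first case this follows from $Ky\le a+1$. In the second case $y=(a+\frac32)/(K-\frac52)$, and the left side equals $\frac12(b-\frac32)-\frac{25}4y>0$.

(c) Take $\gamma=1$ and $D=b\to\infty$ in (b). $\square$

Part (c) is known; see [16].

**Lemma 4.** *If $a,b\ge2$ and $Q(a,b;y)\le4e^{-3}$, then $Ky\ge a+1-(2a+1)/(4K)$.*

*Proof.* Put $y_1=(a+1)/(K+\frac13)$. Then
$$Ky_1=a+1-\frac{a+1}{3K+1}\ge a+1-\frac{2a+1}{4K}.$$
So it suffices to prove $Q(a,b;y_1)>4e^{-3}$. By Lemma 3(b) with $D=b-\frac23$, we may assume $a=2$.

Then $y_1\le9/13$, $b=3/y_1-7/3$ and $Q=(1-y_1)^b(1+by_1)$. Therefore
$$\ln\frac{Q}{4e^{-3}}=\sum_{j\ge1}c_jy_1^j,\qquad c_j=\frac7{3j}-\frac3{j+1}-\frac1j\Big(\frac7{12}\Big)^j.$$
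We have $c_1=1/4$, $c_2=-1/288$ and $c_3=-199/5184$. For $j\ge4$, $c_j<0$ because $7(j+1)<9j$. Thus the series divided by $y_1$ is decreasing, and it is enough to check $y_1=9/13$. There $Q=496/2197>0.22>4e^{-3}$. $\square$

**Lemma 5.** *Let $a\ge2$ and $d\ge17$. If $\lambda$ is a non-negative vector with sum $U>0$ for which (6) fails, then $\Pi_a(-d;-\lambda)>0.05$.*

*Proof.* Define $\mu>0$ and $a'$ by
$$\mu(1+\mu)=\sum\lambda_i(1+\lambda_i),\qquad a'=a-d(U-\mu).$$
Then $\lambda_i\le\mu$ for all $i$, and $U\le\mu+\mu^2$. With $\sigma=\lambda_1+\lambda_2$ we have $\mu+\mu^2\ge\sigma+\sigma^2/2$, so $\sigma\le\sqrt2\,\mu$. As (6) fails,
$$a'>(d-3)\mu-1,\qquad a'\ge2-d\mu^2.$$
Use the first bound if $\mu\ge2/(d-3)$ and the second otherwise. In both cases $a'\ge1$.

Let $\tilde\rho(t)=(1+t)^{a'-1}(1-t\mu)^d$ for $-1<t<1/\mu$. We have $a'-d\mu=a-dU$ and $t/(1-t\lambda_i)\le t/(1-t\mu)$. So (7) shows that $\tilde\rho/\rho$ is non-increasing.

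Put $b=d+1\ge18$, so that $\mu<(a'+\frac32)/(b-4)$. The comparison principle, (5) and the second case of Lemma 3(b) give
$$\Pi_a(-d;-\lambda)\ge Q\Big(a',b;\frac\mu{1+\mu}\Big)\ge Q\Big(1,b;\frac{5/2}{b-3/2}\Big)=\Big(1+\frac{5/2}{b-4}\Big)^{-b}.$$
The last expression increases with $b$. At $b=18$ it equals $(28/33)^{18}>0.051$. $\square$

**Lemma 6.** *Put $\tau=k\sum z_i(1-z_i)$. Consider a sequence of triples $(a,k,z)$ with $\liminf\tau>0$, such that either $\max|z_i|/\sqrt\tau\to0$, or $k>0$ and $\max(1-z_i)/\sqrt\tau\to0$. Then, in the notation of Theorem 4,*
$$\Pi_a(kr;\bar z)-\Pi_a(k;z)\to0.$$

*Proof.* The pairs $(k,z)$ and $(kr,\bar z)$ have the same $\tau$ and the same $\Delta=k\sum z_i-a$. Put $1+t=e^\eta$. By (7), for either pair $\rho(t)\,dt=e^{-\Psi(\eta)}d\eta$, where $\Psi$ is convex, $\Psi(0)=0$ and
$$\Psi'(\eta)=\Delta+\tau\int\frac t{1+t\zeta}\,\nu(d\zeta).$$
Here $\nu$ is a probability measure on $[\min z_i,\max z_i]$. Replacing $\eta$ by $-\eta$ preserves this form and changes $(\Delta,\zeta)$ into $(-\Delta,1-\zeta)$. It therefore suffices to treat the first alternative.

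Pass to a subsequence along which $\tau^{-1/2}\to\varepsilon\in[0,\infty)$ and $\Delta/\sqrt\tau\to\delta\in[-\infty,\infty]$. Put $\eta=y/\sqrt\tau$. For both pairs, locally uniformly in $y$,
$$\frac{d\Psi}{dy}-\frac\Delta{\sqrt\tau}\to\frac{e^{\varepsilon y}-1}{\varepsilon},$$
where the right side means $y$ if $\varepsilon=0$.

It follows that $\sqrt\tau M_+$ and $\sqrt\tau M_-$ have limits in $[0,\infty]$ that depend only on $(\varepsilon,\delta)$. For an infinite limit this is Fatou's lemma. For a finite one, convexity supplies an exponential majorant.

If $\delta$ is finite, the first limit is positive and finite. If $\delta=\pm\infty$, one limit is $0$ and the other is $\infty$. In every case $M_+/(M_++M_-)$ has the same limit for both pairs. $\square$

## 4. Proofs of theorems

We begin with the deterministic statements.

*Proof of Theorem 5.* Fix $\sigma=\lambda_1+\lambda_2$. Moving $\lambda_1$ and $\lambda_2$ together increases $\omega=\lambda_1\lambda_2$. Put
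$$\chi(t)=\frac1{(1-t\lambda_1)(1-t\lambda_2)}=\frac1{1-\sigma t+\omega t^2}.$$
Let $\mathbf E_+$ and $\mathbf E_-$ denote expectations under the densities $\rho/M_+$ on $t>0$ and $\rho/M_-$ on $t<0$. We have $\partial_\omega\rho=d\,t^2\chi\rho$, and $\rho$ vanishes at the right end of its support. Hence
$$\partial_\omega\ln(M_+/M_-)=d\,\big(\mathbf E_+[t^2\chi]-\mathbf E_-[t^2\chi]\big). \tag{8}$$

Let $d_1=d_2=d-1$ and $d_i=d$ for $i>2$, and define
$$H(t)=\omega+\sum_id_i\frac{\lambda_i(1+\lambda_i)}{1-t\lambda_i}.$$
This function is positive and strictly increasing. The computation that gave (7), now with the exponents $d_i$, yields
$$\frac d{dt}\big[t(1+t)\chi\rho\big]=\chi\rho\,\big\{1+(a+1-dU+\sigma)t-t^2(H-\omega)\big\}.$$
Inside the braces write $1=1/\chi+\sigma t-\omega t^2$. The right side becomes
$$\rho\,\{1-A\,t\chi-t^2\chi H\},\qquad A=dU-a-1-2\sigma,$$
and $A\ge0$ by (6).

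The function $t(1+t)\chi\rho$ vanishes at $0$ and at both ends of the support. All terms above are integrable since $d>2$. Integrating on each side of zero, we obtain
$$\mathbf E_\pm[t^2\chi H]=1-A\,\mathbf E_\pm[t\chi].$$
Consequently
$$H(0)\,\mathbf E_+[t^2\chi]<\mathbf E_+[t^2\chi H]\le1\le\mathbf E_-[t^2\chi H]<H(0)\,\mathbf E_-[t^2\chi].$$
So the derivative (8) is negative. $\square$

*Proof of Theorem 4.* Let $\tilde\rho$ correspond to $(kr,\bar z)$. Its support contains that of $\rho$, because $\bar z\ge\min z_i$. Put $W=k\sum z_i=kr\bar z>0$ and $w_i=z_i/\sum_j z_j$. Then $w_i\ge0$, $\sum w_i=1$ and $\sum w_iz_i=\bar z$. By Jensen's inequality,
$$\frac d{dt}\ln\frac\rho{\tilde\rho}=W\Big(\frac1{1+t\bar z}-\sum_i\frac{w_i}{1+tz_i}\Big)\le0.$$
The inequality is strict for $t\ne0$ unless the non-zero $z_i$ coincide. The comparison principle completes the proof. $\square$

*Proof of Theorem 3.* By Theorem 4 and (5),
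$$\Pi_a(c;x)\le\hat P_V,\qquad\Pi_a(-d;-\lambda)\le\hat P_U. \tag{9}$$
The left sides are uniform by Lemma 1. This proves (i).

For (iii), the case $s=1$ is trivial, so let $s\ge2$. Put
$$K_0=cs,\qquad b_0=K_0-a=s(N-\ell)/2.$$
Since $N\ge\ell+s$, we have $b_0\ge s^2/2$, and so $a,b_0\ge2$. The effective rank $r$ of $x$ satisfies $V<r\le s$. By Lemma 4, the number $w=cV$ meets the condition of Lemma 3(a). That lemma gives $P_V(V;r)\le P_V(V;s)$.

For (ii), we show that the two sides of each inequality in (9) differ by $o(1)$ in probability. By Lemma 6 it suffices to check that $1/\tau$ is tight and that one of the two ratios in that lemma tends to zero in probability.

For $U$ we have $\tau=d\sum\lambda_i(1+\lambda_i)$, so $\max\lambda_i/\sqrt\tau\le d^{-1/2}\to0$. Moreover $\tau\ge dU$. Keeping only one of the $q$ rank-one summands of $S_h$, we see that $U$ is at least a variable distributed as $\chi^2_p/\chi^2_{n-p+1}$. Hence $1/\tau$ is tight.

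For $V$, by passing to subsequences we may assume that one of three cases holds.

1. *$p$ and $q$ are constant.* Then $NV\to\chi_f^2$ in law and $\max x_i\le V\to0$. Also $\tau\ge cV(1-V)$, which is enough.

2. *$s$ and $N-\ell$ are constant.* The vector $(1-x_i)$ has the density (1) with $\ell$ replaced by $N-\ell$ and with $N$ unchanged. Case 1 applied to this vector gives the second alternative of Lemma 6.

3. *$\min(a,b_0)\to\infty$.* It suffices to show that $\tau\to\infty$ in probability. Realize the $x_i$ as the eigenvalues of the upper left $s\times s$ block of $P=OP_0O^T$. Here $P_0$ is an orthogonal projection of rank $\ell$ in $\mathbb R^N$, and $O$ is Haar distributed on $SO(N)$. Since $P^2=P$,
$$\tau=c\sum_{i\le s<j}P_{ij}^2,\qquad\mathbf E\tau=\frac{s(N-s)\ell(N-\ell)}{2(N-1)(N+2)}\ge\frac29\min(a,b_0)\to\infty.$$
The function $\sqrt\tau$ of $O$ is $\sqrt{2N}$-Lipschitz in the Hilbert–Schmidt metric. An $L$-Lipschitz function on $SO(N)$, $N\ge3$, has variance at most $CL^2/N$ with an absolute constant $C$; see [17, Chapter 5]. So the variance of $\sqrt\tau$ is bounded, and $\tau\to\infty$ in probability. $\square$

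*Proof of Theorem 2.* (i) The assumptions say that $d>2$ and $(d-2)u\ge a+1$. Hence (6) holds for every pair of coordinates of every non-negative vector with sum $u$.

Such a vector can be made constant by finitely many moves of the kind in Theorem 5. At each step, take one coordinate above the mean and one below it, and move them together until one reaches the mean. Therefore
$$\Pi_a(-d;-\lambda^*)\ge P_U(u;s),$$
with strict inequality if $s\ge2$. Lemma 1 gives the first inequality in (4).

Apply the same argument to the vector $(u/s,\dots,u/s,0,\dots,0)$ of length $j>s$. It gives $P_U(u;s)\ge P_U(u;j)$. As $j\to\infty$, the right side tends to $\bar G_f(2du)$.

For sharpness, note that $P_U(u;s)$ is the exact tail at $u/s$ for the triple $(1,f,2ds+2)$. So $P_U(y/(2d);s)$ has the second expansion in (2), with $p+q+1$ replaced by $(f+2)/s$. For $s\ge2$,
$$p+q+1-\frac{f+2}s=\frac{(s-1)(s+2)}s>0. \tag{10}$$
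Also $D_f(y)>0$ for $0<y<f+2$. At any such $y=2du$, both inequalities in (4) are therefore reversed for large $n$.

(ii) Here $a\ge2$ and $d\ge17$. Choose $u$ with $P_U(u;s)=\alpha$, and suppose that $\Pi_a(-d;-\lambda^*)\le\alpha$ for a vector $\lambda^*$ as in Lemma 1.

By Lemma 5, condition (6) holds for every pair of coordinates as long as $\Pi_a\le0.05$. So each of the equalizing moves strictly decreases $\Pi_a$ and keeps it below $0.05$. At the end we obtain $P_U(u;s)<\alpha$, a contradiction.

Thus $\Pi_a(-d;-\lambda^*)>\alpha$, and Lemma 1 gives $\mathbf P(U\ge u)>\alpha$. $\square$

*Proof of Theorem 1.* We may assume $v<s$. Put $w=cv$ and $K_0=cs\ge a+1/2$, and suppose that
$$w\ge a+1-\frac{2a+1}{4K_0}. \tag{11}$$
Let $r\in(v,s]$ be the effective rank of the vector $x^*$ in Lemma 1. Theorem 4 and Lemma 3(a) give
$$\Pi_a(c;x^*)\le P_V(v;r)\le P_V(v;s),$$
and the first inequality is strict if $s\ge2$. Taking expectations proves the first inequality in (3) under condition (11).

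If $Nv\ge f+2$, then $w\ge a+1$, so (11) holds for every $K_0$. Hence $Q(a,K-a;w/K)$ is non-decreasing on all of $(w,\infty)$. Its limit as $K\to\infty$ is $\bar G_f(2w)$. This proves the second inequality in (3).

The function $P_V(v;s)$ is the exact tail at $v/s$ for the triple $(f,1,Ns-1)$. So $P_V(y/N;s)$ has the first expansion in (2), with $p+q+1$ replaced by $(f+2)/s$. By (10), both inequalities in (3) are reversed at any fixed $y=Nv\in(0,f+2)$ for large $n$. This completes (i).

(ii) For $s=1$ the test is exact. For $s\ge2$ and $\alpha\le4e^{-3}$, Lemma 4 shows that the critical value satisfies (11). The size is therefore less than $\alpha$.

Conversely, let $\alpha>4e^{-3}=\bar G_4(6)$, and take $p=q=2$. The critical values of $NV$ converge to a point of $(0,6)$, where $D_4>0$. By (2) and (10), the size exceeds $\alpha$ for large $n$.

(iii) If $\alpha\le\bar G_1(3)$, then by Lemma 3(c) the critical value of $V_{BNP}$ is at least $f+2$, and (3) applies. If $\alpha>\bar G_1(3)$, take $p=q=1$. The critical value is then less than $3$, and by (2) the size exceeds $\alpha$ for large $n$. $\square$
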